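# Lower Bounds on the Number of Switches in Interval-Decomposed Approximations

Claude

*Autonomous unpublished manuscript*

The average of two continuous functions from the unit interval into $R^n$ can be approximated by swapping between them on finitely many intervals. The number of switches this takes is estimated. Suppose that the functions oscillate by at most $\varepsilon$ on intervals of length $1/m$, and that an error $A\varepsilon$ is allowed, with $A\ge 2$ fixed and $m\ge(36A)^2$. For the uniform error and the worst norm on $R^n$, the worst-case number of switches is $m\exp(n^{1+o(1)})$. For the mean square error and the Euclidean norm it is $m\exp(n^{1/2+o(1)})$. The examples are piecewise linear in the first case and real analytic in the second.

*Keywords:* Interval-decomposed hull, switching, chattering, vector balancing.

*2020 Mathematics Subject Classification:* 28B20, 52A40, 49J45.

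## 1. Introduction

Artstein [1] showed that swapping continuous functions on intervals can do much of the work of taking their convex combinations. Two of his results concern us here. By [1, Theorem 4.1], swapping between $h_1,h_2\colon[0,1]\to R^n$ produces a function whose endpoint is exactly the average of the two endpoints. By [1, Theorem 6.4], it also produces functions uniformly close to $\frac12(h_1+h_2)$. We ask how many switches from one function to the other are required.

For the endpoint, $n$ switches suffice, by the argument of Hobby and Rice [9]. Other convex combinations need at most $2n$, see Stromquist and Woodall [12], and Goldberg and Li [8] for refinements. For the whole trajectory, control theory offers error estimates in terms of bounds on derivatives, see Sager, Bock and Diehl [11]. In the framework of [1] only a modulus of continuity is available. Suppose then that the functions oscillate by at most $\varepsilon$ on intervals of length $1/m$. The proof of [1, Theorem 6.4] asserts an error of $2\varepsilon$ with about $m$ switches, in every dimension. That argument is one-dimensional (see Remark 2.5), and it leaves open what the count should be.

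Vector balancing gives an answer when a large error is acceptable. Switching only at multiples of $1/m$, one achieves the error $(2n+1)\varepsilon$ in any norm, by Bárány and Grinberg [3]. In the Euclidean norm one achieves $C\sqrt n\,\varepsilon$, by the recent Euclidean Steinitz–Bergström theorem [10], which follows work of Banaszczyk [2] and of Dutta, Jha and Jiang [7]. These orders of magnitude are optimal for a prescribed grid. They say nothing about the gain from additional, freely placed, switches.

We show that this gain is very expensive. Let the permitted error be $A\varepsilon$, where $A\ge2$ is fixed, let $m\ge(36A)^2$, and let $n$ be large. For the uniform error and the worst norm on $R^n$, the worst-case number of switches lies between
$$m\exp(c_A\,n/\log n)\qquad\text{and}\qquad m(4n+1)^n .$$
For the mean square error and the Euclidean norm it lies between
$$m\exp(c\sqrt n/A)\qquad\text{and}\qquad m\exp\big(C\sqrt n\,(\log n)^{5/2}/A\big).$$
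The last two bounds hold for all $2\le A\le c\sqrt n$, and the lower one applies to the uniform Euclidean error as well. We know of no earlier lower bound for these problems that is superpolynomial in the dimension.

Terminology and the general upper bound are given in the next section. In Section 3 we construct the norm and the function for the first lower bound. The Euclidean example is presented in Section 4. In the closing section we show that, in mean square, this example is optimal up to logarithmic factors in the exponent.

## 2. Switching functions

Throughout, $c$ and $C$ are positive absolute constants, and $|E|$ is the Lebesgue measure of a set $E$. As in [1], we write $h(I)=h(b)-h(a)$ for $I=[a,b]$. Integrals of step functions with respect to a continuous $h$ are finite linear combinations of such increments.

A *switching function* on an interval is a step function $u$ with values $\pm1$. Its number of sign changes is denoted by $\#u$, and the number of those interior to an interval $J$ by $\#(u,J)$. Let $h_1(0)=h_2(0)=0$ and $h=\frac12(h_1-h_2)$. The interval-decomposed combinations of $h_1$ and $h_2$ are the functions $\frac12(h_1+h_2)+S_u$, where
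$$S_u(t)=\int_0^t u\,dh .$$
Thus $S_u$ is the error of the approximation. Every $h$ arises in this way, from $h_1=h$ and $h_2=-h$. We normalize $\varepsilon=1$.

**Definition 2.1.** A continuous $h\colon[0,1]\to R^n$ with $h(0)=0$ is *$m$-regular* if $\|h(t)-h(s)\|\le1$ whenever $|t-s|\le1/m$. Here $m$ is a positive integer.

We denote by $N_\infty(n,m,A)$ the least $N$ such that, for every norm on $R^n$ and every $m$-regular $h$, there is a switching function $u$ with $\#u\le N$ and $\max_t\|S_u(t)\|\le A$. The number $N_2(n,m,A)$ is defined likewise, for the Euclidean norm only, and with the requirement $\int_0^1\|S_u(t)\|^2dt\le A^2$.

Clearly $N_2\le N_\infty$. We use two known tools.

**Lemma 2.2** (Bárány and Grinberg [3]). *Let $v_1,\dots,v_k$ have norm at most $\eta$ in an $n$-dimensional normed space. Then there are signs $\theta_i=\pm1$ such that $\|\theta_1v_1+\dots+\theta_jv_j\|\le2n\eta$ for all $j\le k$.*

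The second tool is due, for measures, to Stromquist and Woodall [12]. Their argument applies to continuous functions, and we recall it.

**Lemma 2.3.** *Let $h\colon I\to R^n$ be continuous and let $|\lambda|\le1$. There is a switching function $u$ on $I$ with $\#u\le2n$ and $\int_Iu\,dh=\lambda h(I)$.*

**Proof.** Close $I$ into a circle. Let $\Lambda$ be the set of $\alpha\in[0,1]$ such that $\int_Edh=\alpha h(I)$ for some union $E$ of at most $n$ arcs. This set is closed, contains $1$, and is invariant under $\alpha\mapsto1-\alpha$.

It is also invariant under halving. Lay the arcs of $E$ end to end, obtaining a continuous function $g$ on $[0,1]$. For $x$ in the sphere $S^n$, divide $[0,1]$ into consecutive intervals $I_i(x)$ of lengths $x_i^2$. The continuous odd map $x\mapsto\sum_i\operatorname{sgn}(x_i)g(I_i(x))$ has a zero, by the Borsuk–Ulam theorem. So $E$ is cut into at most $2n$ arcs, which fall into two classes with equal total increments. One class has at most $n$ arcs.

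Hence $\Lambda$ contains all dyadic rationals in $[0,1]$, and so equals $[0,1]$. Take $E$ corresponding to $\alpha=(1+\lambda)/2$, and let $u=1$ on $E$ and $u=-1$ elsewhere. □

**Proposition 2.4.** *For all $n$ and $m$, $N_\infty(n,m,2)\le m(4n+1)^n$.*

**Proof.** Let $\eta=1/(2n)$, and let $[a,b]$ be one of the intervals $[(j-1)/m,j/m]$. Put $t_0=a$. As long as $t_i<b$, let $t_{i+1}$ be the *last* point of $[t_i,b]$ at which $\|h(t)-h(t_i)\|\le\eta$. The points $h(t_i)$ with $t_i<b$ are at mutual distances at least $\eta$, and lie in a ball of radius $1$. By comparison of volumes there are at most $(1+2/\eta)^n$ of them.

Thus $[0,1]$ is divided into at most $m(4n+1)^n$ intervals, on each of which $h$ has increment at most $\eta$ and oscillation at most $1$. Give them the signs provided by Lemma 2.2. Then $\|S_u\|\le1$ at the division points, and $\|S_u\|\le2$ everywhere. □

**Remark 2.5.** The proof of [1, Theorem 6.4] selects $s_1<t_1$ with $\|h(s_1)\|=\varepsilon$ and $\|h(t_1)\|=2\varepsilon$, swaps on $[s_1,t_1]$, and concludes that the error at $t_1$ vanishes. This error is $2h(s_1)-h(t_1)$. For the points selected there it vanishes when $n=1$, but not in general. The statement of that theorem is correct, and follows from Proposition 2.4. The next two sections show that the accompanying count cannot be recovered.

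## 3. A nearly exponential lower bound

**Theorem 3.1.** *Let $n\ge2$, $A\ge2$ and $m\ge(36A)^2$. There are a norm on $R^n$ and a piecewise linear $m$-regular function $h$ such that every switching function with $\max_t\|S_u(t)\|\le A$ satisfies*
$$\#u\ \ge\ \frac{c\,m}{A^2}\exp\Big(\frac{c\,n}{A^9\log n}\Big).$$
*In particular, for fixed $A\ge2$ and uniformly in $m\ge(36A)^2$, we have $N_\infty(n,m,A)=m\exp(n^{1+o(1)})$.*

We prove a dual statement about spaces of test functions. Given an integer $B\ge1$, the following constants are fixed for this section:
$$L=9B,\qquad w=10L+7,\qquad \beta=\frac1{8(w+2)},\qquad \rho_0=16w,\qquad Q_0=\rho_0^{L+2}.$$
Define $\gamma$ by $Q_0^{2\gamma}=2$. Then $\gamma\ge c/B^2$.

**Proposition 3.2.** *For every integer $K\ge0$ there is a linear space $V$ of continuous piecewise linear functions on $[0,1]$, with $\dim V\le CB^7K\log(K+2)$, which has the following property. If a switching function $u$ satisfies, for all $t\in[0,1]$,*
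$$\Big|\int_0^tu\,d\phi\Big|\le B\|\phi\|_\infty\quad\text{for all }\phi\in V, \tag{1}$$
$$\Big|\int_0^tu(s)\,ds\Big|\le\frac1{8L}, \tag{2}$$
*then $\#u\ge2^{\gamma K}$.*

The idea is as follows. A test function with narrow peaks at $L$ sign changes of $u$ collects a large integral. By (1), most of it must be given back between the peaks, where the test function is small. This requires many sign changes on a finer scale. We place new peaks at these, at a time when the first integral is still away from zero, and repeat. The integrals add up, while the sup-norms do not, because the peaks are disjoint.

Three lemmas are needed. Call $\rho_0,\rho_0^2,\rho_0^4,\rho_0^8,\dots$ the *ratios*. Whenever a ratio $\rho$ is given, $Q$ stands for $\rho^{L+2}$.

**Lemma 3.3.** *There is a space $V$ of continuous piecewise linear functions, with $\dim V\le CB^7K\log(K+2)$, for which the following holds. Let $\rho$ be a ratio and let $\sigma=\rho^{-i}\ge2^{-K}$, with $i$ a positive integer. Let $\psi$ be continuous, of period $Q^5\sigma$, and affine between consecutive nodes of $\sigma\mathbb Z$. Suppose that it equals $\pm1$ at no more than $L(w+1)$ nodes per period, and vanishes at the other nodes. Then $V$ contains a function $\psi+e$ with*
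$$|e|\le\beta,\qquad |e'|\le2\beta/\sigma. \tag{3}$$

**Proof.** Put $\mu=\beta/(L(w+1))$ and $d=\lceil20\mu^{-2}\log Q\rceil$. There are unit vectors $z_a\in R^d$, indexed by the integers modulo $Q^5$, such that $|z_a\cdot z_b|\le\mu$ for $a\ne b$. Indeed, choose them independently and uniformly in $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality a given pair fails with probability at most $2e^{-d\mu^2/2}\le2Q^{-10}$, and there are fewer than $Q^{10}/2$ pairs.

Let $g_{\rho,\sigma}$ be the linear interpolation of the values $g_{\rho,\sigma}(a\sigma)=z_a$. Let $V$ be spanned by the coordinates of all these functions. A ratio $\rho$ allows at most $K/\log_2\rho$ values of $\sigma$, each contributing $d\le CB^7\log\rho$ coordinates. At most $C\log(K+2)$ ratios contribute. This gives the bound on the dimension.

The function $\big(\sum_a\psi(a\sigma)z_a\big)\cdot g_{\rho,\sigma}$, where the sum is over one period, differs from $\psi$ by at most $\beta$ at every node. This implies (3). □

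Now fix a switching function $u$ on $[0,1]$. For a closed interval $J\subset[0,1]$ and $\tau>0$ put
$$\Phi_\tau(J)=\min_f\Big(\#f+\frac{|\{t\in J:f(t)\ne u(t)\}|}{\tau}\Big),$$
where $f$ runs over the switching functions on $J$. The minimum is attained, since only functions with $\#f\le\#u$ need be considered. This quantity counts the sign changes that are visible at the scale $\tau$. It is a one-dimensional version of the total variation functional with $L_1$ fidelity, see Chan and Esedoglu [5].

**Lemma 3.4.** *The quantity $\Phi_\tau(J)$ is nonincreasing in $\tau$, nondecreasing in $J$, and continuous in the endpoints of $J$. Moreover:*

(i) $\Phi_\tau(J)\le\min\{\#(u,J),\,|J|/\tau\}$.

(ii) *If $J'$ and $J''$ are adjacent, then $\Phi_\tau(J'\cup J'')\le\Phi_\tau(J')+\Phi_\tau(J'')+1$.*

(iii) *If a Lipschitz function $e$ satisfies (3), then $|\int_Ju\,de|\le4\beta(\Phi_\sigma(J)+1)$.*

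**Proof.** Monotonicity in $\tau$ is clear. Monotonicity and continuity in $J$ follow by restricting a minimizer, or extending it without new switches. For (i) take $f=u$ or $f$ constant, and for (ii) join two minimizers. For (iii), a minimizer $f$ satisfies $|\int_Jf\,de|\le2\beta(\#f+1)$ and $|\int_J(u-f)\,de|\le4\beta|\{f\ne u\}|/\sigma$. □

The next lemma finds an interval on which $u$ is close to a function whose switches do not crowd together.

**Lemma 3.5.** *Suppose that $u$ satisfies (2). Then there are an interval $J$, a number $\tau\in(0,1)$, a ratio $\rho$ and a switching function $f$ on $J$ such that:*

(a) $\Phi_\tau(J)\ge2L$ *and* $|J|<Q^4\tau$;

(b) $\#f\le\rho/8$ *and* $|\{f\ne u\}|\le\rho\tau/(8Q)$;

(c) *$f$ has at most $w$ switches in any interval of length at most $\tau$;*

(d) $\#u\ge(Q/\tau)^\gamma$.

**Proof.** Call a pair $(J,\tau)$ *active* if $\Phi_\tau(J)\ge2L$, and give it the weight
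$$W(J,\tau)=\#(u,J)\,\big(|J|/\tau^2\big)^\gamma .$$
By Lemma 3.4(i), an active pair has $\#(u,J)\ge2L$ and $|J|/\tau\ge2L$. In particular $\tau<1$, and its weight is at least $2L$.

The pair $([0,1],1/(8L))$ is active. Indeed, if $\#f<2L$, then (2) gives $\int_0^1fu\le\frac12$, so that $|\{f\ne u\}|\ge\frac14$. The weight of this pair is $(8L)^{2\gamma}\#u\le2\#u$. Fix an active pair $(J,\tau)$ whose weight is at most twice the infimum over all active pairs. Then
$$W(J,\tau)\le4\#u. \tag{4}$$

We claim that for every interval $I\subset J$ and every $\sigma>0$,
$$\Phi_\sigma(I)\le(2L+1)\Big(1+2\Big(\frac{|I|\,\tau^2}{|J|\,\sigma^2}\Big)^{\gamma}\Big). \tag{5}$$
Let $q=\lfloor\Phi_\sigma(I)/(2L+1)\rfloor$. We may assume $q\ge1$. By continuity and Lemma 3.4(ii), we can cut from $I$, successively, $q$ intervals with $\Phi_\sigma=2L$. One of them, say $I'$, has $\#(u,I')\le\#(u,J)/q$. The inequality $W(J,\tau)\le2W(I',\sigma)$ now gives $q\le2(|I|\tau^2/(|J|\sigma^2))^\gamma$, and (5) follows.

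Put $M=|J|/\tau$, and let $\rho$ be the smallest ratio for which $M<Q^4$. Then (a) holds. Either $Q=Q_0$, or $M\ge Q^2$ by minimality. In both cases
$$Q^2\le Q_0^2M. \tag{6}$$

Let $f$ be a minimizer for $\Phi_{\tau/Q}(J)$. Write $\rho=\rho_0^x$, so that $x\ge1$ and $Q^{2\gamma}=2^x$. By (5),
$$\Phi_{\tau/Q}(J)\le(2L+1)(1+2^{x+1})\le w2^x\le(2w)^x\le\rho/8,$$
which gives (b).

If $I\subset J$ and $|I|\le\tau$, then (5) and (6) give $\Phi_{\tau/Q}(I)\le5(2L+1)=w-2$. Replacing $f$ on $I$ by a minimizer for $I$ creates at most two switches at the ends of $I$. The minimality of $f$ therefore gives (c).

Finally, (6) implies $M\ge Q/Q_0$. Hence
$$W(J,\tau)\ge2L(M/\tau)^\gamma\ge L(Q/\tau)^\gamma,$$
and (d) follows from (4). □

**Proof of Proposition 3.2.** Take $V$ from Lemma 3.3. Let $u$ satisfy (1) and (2), and take $J,\tau,\rho,f$ from Lemma 3.5. By (d), it suffices to reach a contradiction from the assumption $Q/\tau\le2^K$.

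Let $\sigma_0$ be the integer power of $\rho$ in $(\tau/\rho,\tau]$, and put $\sigma_j=\sigma_0\rho^{-j}$. For $1\le j\le L$ we have $\rho\tau/Q<\sigma_j\le\tau/\rho$. Consequently,
$$\sigma_j\ge2^{-K},\qquad (w+1)\sigma_j\le\tau,\qquad |J|<Q^5\sigma_j,\qquad |\{f\ne u\}|\le\sigma_j/8. \tag{7}$$

We construct intervals $J=J_1\supset J_2\supset\dots\supset J_{L+1}$ with
$$\Phi_{\sigma_{j-1}}(J_j)\ge2L, \tag{8}$$
and functions $\phi_j=\psi_j+e_j\in V$, as in Lemma 3.3 with $\sigma=\sigma_j$, such that
$$\{\psi_j\ne0\}\subset(J_j\setminus J_{j+1})+Q^5\sigma_j\mathbb Z,\qquad \int_0^tu\,d\phi_j\ge\frac14\quad\text{for }t\in J_{j+1}. \tag{9}$$
For $j=1$, (8) follows from (a). Suppose that $j\le L$ and that $J_j$ has been found.

*Step 1: Locating the peaks.* Consider the cells of the grid $\sigma_j\mathbb Z$ that are contained in $J_j$. Call a cell *pure* if $f$ is constant on its interior. A *transition* is an interval made of two pure cells on which $f$ has opposite values, together with the cells between them, none of which is pure. By (c) and (7), a transition consists of at most $w+2$ cells.

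Let $k$ be the number of transitions. There is a switching function on $J_j$ with $k$ switches that agrees with $f$ on all the pure cells. It can differ from $u$ only on the other cells, on two incomplete cells at the ends, and on $\{f\ne u\}$. By (b) and (7), these have total measure at most $(\rho/8+3)\sigma_j\le\sigma_{j-1}$. So (8) gives $k\ge2L-1$. Taking every second transition, we obtain $L$ non-overlapping transitions $T_1,\dots,T_L$, listed from left to right.

*Step 2: The test function.* At the interior nodes of each $T_i$, let $\psi_j$ take the value of $f$ on the first cell of $T_i$. Extend these values with period $Q^5\sigma_j$, which is possible by (7). Put $\psi_j=0$ at all the other nodes, and interpolate linearly. Then $\int_{T_i}f\,d\psi_j=2$.

Let $\phi_j=\psi_j+e_j$ be given by Lemma 3.3. By (3) and (7),
$$\int_{T_i}u\,d\phi_j\ \ge\ 2-\frac{2|\{f\ne u\}|}{\sigma_j}-2\beta(w+2)\ \ge\ \frac32 .$$

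*Step 3: The next interval.* Put $U(t)=\int_0^tu\,d\phi_j$. Since $\|\phi_j\|_\infty\le2$, (1) gives $|U|\le2B$. The increments of $U$ over the $L-1$ gaps between the $T_i$ therefore sum to at most $4B-3L/2\le-L$. So $U$ drops by more than $1$ across some gap, and $|U|\ge\frac12$ at one of the endpoints of this gap.

Move from that endpoint into the gap until $U$ first differs by $\frac14$ from its starting value. Let $J_{j+1}$ be the interval traversed. After changing the sign of $\phi_j$ if necessary, (9) holds. On the gap $\phi_j=e_j$, so Lemma 3.4(iii) yields
$$\Phi_{\sigma_j}(J_{j+1})\ge\frac1{16\beta}-1=\frac w2\ge2L.$$
This completes the construction.

The sets $J_j\setminus J_{j+1}$ are disjoint subsets of $J$. All the periods in (9) are multiples of $Q^5\sigma_L$, which exceeds $|J|$. Hence the sets $\{\psi_j\ne0\}$ are pairwise disjoint, and $\phi=\phi_1+\dots+\phi_L$ satisfies $\|\phi\|_\infty\le1+L\beta\le2$. Yet for $t\in J_{L+1}$, (9) gives $\int_0^tu\,d\phi\ge L/4>2B$. This contradicts (1). □

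**Proof of Theorem 3.1.** Let $B=\lceil4A\rceil$ and $K=\lfloor c_1n/(B^7\log n)\rfloor$, where the absolute constant $c_1$ is so small that $\dim V\le n-1$. Equip $V$ with the sup-norm, and $V^*\times R$ with the maximum of the two norms. The latter space embeds isometrically in an $n$-dimensional normed space. Let $\delta_t\in V^*$ be the evaluation at $t$.

Put $k=\lfloor m/(36B^2)\rfloor$. Since $B\le6A$, we have $k\ge1$, and so $k\ge m/(72B^2)$. Let $z$ be the continuous function with $z(0)=0$ that maps each interval $[(i-1)/k,i/k]$ affinely onto $[0,1]$. Define
$$h(t)=\big(\tfrac12(\delta_{z(t)}-\delta_0),\ mt\big).$$
This function is piecewise linear and $m$-regular.

Suppose that $\|S_u\|\le A$ everywhere, so that $\|\int_Iu\,dh\|\le2A$ for every interval $I$. Restrict $u$ to one of the $k$ intervals and transfer it to $[0,1]$ by means of $z$. The resulting function satisfies (1), because $4A\le B$. It satisfies (2), because $2Ak/m\le1/(72B)$. Proposition 3.2 gives $\#u\ge k2^{\gamma K}$, which implies the stated bound. The last assertion follows by combining this bound with Proposition 2.4. □

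## 4. A Euclidean example

The norm in the preceding section was designed for the purpose. We now give an explicit example in the Euclidean norm, for which even the mean square error is expensive to control.

**Theorem 4.1.** *Let $2\le A\le\sqrt n/5000$ and $m\ge(36A)^2$. There is a real analytic $m$-regular function into Euclidean $R^n$ such that every switching function with $\int_0^1\|S_u\|^2dt\le A^2$ satisfies*
$$\#u\ge m\exp\Big(\frac{\sqrt n}{144A}\Big).$$

The starting point is the curve $t\mapsto1_{[0,t]}$ in $L_2$, a classical counterexample to Lyapunov convexity in infinite dimensions (see [6, Chapter IX] for that subject). Its Fourier coordinates detect every frequency of $u$. Since we follow the whole trajectory, a single coordinate can detect an entire band of frequencies. With bands of geometrically growing widths, $n$ coordinates reach very high frequencies.

**Proof.** Put
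$$r=\lfloor n/2\rfloor,\qquad b=18A,\qquad D=b\sqrt r,\qquad \ell=\lfloor m/(4b^2)\rfloor\ge1 .$$
Define integers by $\nu_0=0$ and $\nu_{j+1}=\nu_j+1+\lfloor\nu_j/D\rfloor$. Let $\omega_j=\ell\nu_j$ and $\ell_j=\omega_{j+1}-\omega_j$. The function $h$ takes its values in $\mathbb C^r\subset R^n$, and has the coordinates
$$h^j(t)=b\,\ell_j\int_0^te^{-2\pi i\omega_js}\,ds,\qquad j=0,\dots,r-1. \tag{10}$$

We first check regularity. Let $x=\ell/m\le1/(4b^2)$. Since $\ell_j\le\ell+\omega_j/D$ and $\omega_j\ge j\ell$, for $|t-s|\le1/m$ we have
$$|h^j(t)-h^j(s)|\le b\ell_j\min\Big\{\frac1m,\frac1{\pi\omega_j}\Big\}\le b\min\Big\{x,\frac1{\pi j}\Big\}+\frac1{\pi\sqrt r},$$
with the convention $1/0=\infty$. Comparison with an integral gives
$$\sum_{j\ge0}\min\Big\{x,\frac1{\pi j}\Big\}^2\le x^2+\frac{2x}\pi\le x.$$
Hence $\|h(t)-h(s)\|\le b\sqrt x+1/\pi<1$.

Now let $u$ be as in the statement, and let $S^j$ be the coordinates of $S_u$. Put $v(t)=\sin\pi t$ and $F=vu$. We denote Fourier coefficients on $[0,1]$ by a hat. Since $vS^j$ vanishes at both endpoints, integration by parts gives
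$$b\ell_j\hat F(\omega_j+k)=2\pi ik\,\widehat{vS^j}(k)-\widehat{v'S^j}(k).$$
By Bessel's inequality,
$$b\ell_j\Big(\sum_{0\le k<\ell_j}|\hat F(\omega_j+k)|^2\Big)^{1/2}\le\big(2\pi(\ell_j-1)+\pi\big)\|S^j\|_{L_2}\le2\pi\ell_j\|S^j\|_{L_2}.$$
Divide by $b\ell_j$, square, and sum over $j$. With $M=\omega_r$ we obtain
$$\sum_{0\le k<M}|\hat F(k)|^2\le(2\pi A/b)^2<\tfrac18.$$
The function $F$ is real and $\|F\|_{L_2}^2=\frac12$. Therefore
$$\sum_{|k|\ge M}|\hat F(k)|^2>\tfrac14. \tag{11}$$

The periodic extension of $F$ is bounded by $1$, and has variation at most $2(\#u+1)$ per period. Hence $\|F(\cdot+s)-F\|_{L_2}^2\le4(\#u+1)s$ for $s>0$. Average this inequality over $0\le s\le1/M$. For $|k|\ge M$ the average of $|e^{2\pi iks}-1|^2$ is at least $1$. Thus Parseval's identity and (11) give
$$\#u+1>M/8. \tag{12}$$

It remains to estimate $M$. We have $\nu_{j+1}-\nu_j\ge\max\{1,\nu_j/D\}\ge(\nu_j+D)/(2D)$. Consequently $\nu_r\ge D(e^y-1)$, where
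$$y=\frac r{4D}\ge\frac{\sqrt n}{144A}\ge32 .$$
Since $\ell\ge m/(8b^2)$, we get $M\ge\frac12my(e^y-1)$. Now (12) yields $\#u+1>2m(e^y-1)\ge me^y+1$. □

**Remark 4.2.** The theorem of [10] gives a uniform Euclidean error $C\sqrt n$ with fewer than $m$ switches. Let $m\ge n$, and allow $mn^p$ freely placed switches, with $p>0$ fixed. By Theorem 4.1, for large $n$ the worst-case error is still at least $\sqrt n/(144p\log n)$. So polynomially many additional switches in each interval of length $1/m$ gain at most a logarithmic factor.

## 5. Mean square approximations

In this section the norm is Euclidean. We show that the exponent $\sqrt n/A$ in Theorem 4.1 is correct up to logarithmic factors.

**Theorem 5.1.** *For $2\le A\le\sqrt n$ and every $m$,*
$$N_2(n,m,A)\le m\exp\big(C\sqrt n\,(\log n)^{5/2}/A\big).$$
*In particular, for fixed $A\ge2$ and uniformly in $m\ge(36A)^2$, we have $N_2(n,m,A)=m\exp(n^{1/2+o(1)})$.*

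By Proposition 2.4 we may assume that $n$ exceeds a large absolute constant. The parameters of this section are
$$T=\lceil72\log n\rceil,\qquad k=\Big\lceil\frac{450\,T\sqrt{n\log n}}A\Big\rceil,\qquad d=\frac{5n\log n}k,\qquad p=\lceil16(d+1)\rceil,$$
$$\beta=\sqrt{8p/k},\qquad G=34k+T,\qquad \eta=n^{-4},\qquad q=32n^5 .$$
For large $n$ we have $1\le d\le n/100$ and $p\le33d$, so that $\beta\le37\sqrt{n\log n}/k$. We shall use the relations
$$p\le n,\qquad G\le n,\qquad 16n\eta\le\beta,\qquad 3T\beta\le A/4. \tag{13}$$

Fix an $m$-regular $h$. For a closed interval $I$ of length at most $1/m$, let $K_I$ be the convex hull of $\{h(t):t\in I\}$. Its diameter is at most $1$. Let $c_I$ and $r_I$ be the center and radius of the smallest ball containing $K_I$. With $\mathbb B$ the unit ball, put
$$D_I=K_I-K_I+\eta\mathbb B,\qquad \Psi(I)=k\,r_I^2+\frac1d\log\frac{\operatorname{vol}D_I}{\operatorname{vol}(\eta\mathbb B)} .$$
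Both terms of $\Psi(I)$ lie in $[0,k]$, and both are nondecreasing in $I$.

Call $J\subset I$ *rich* in $I$ if $\Psi(J)\ge\Psi(I)-1$. In that case
$$\|c_J-c_I\|\le k^{-1/2},\qquad \operatorname{vol}D_J\ge e^{-d}\operatorname{vol}D_I. \tag{14}$$
The second inequality is immediate. For the first, recall that $c_J$ is a convex combination $\sum\lambda_iy_i$ of points of $K_J$ at distance $r_J$ from it. Therefore
$$r_I^2\ge\sum\lambda_i\|y_i-c_I\|^2=r_J^2+\|c_J-c_I\|^2 .$$

The $q$ equal subintervals of $I$ are called its *cells*. The next lemma assigns signs to a fixed proportion of them. Its pigeonhole step is a version of Beck's partial coloring argument [4].

**Lemma 5.2.** *Suppose that at least half of the cells of $I=[a,b]$ are rich in $I$. Then there are a step function $f$ on $I$, and a division of the cells into idle, settled and spent ones, with the following properties, where $S(t)=\int_a^tf\,dh$.*

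(a) *$f=0$ on the idle cells and $|f|=1$ on the others. In each cell $f$ has at most $5n^2$ intervals of constancy.*

(b) *At least $q/24$ cells are settled, and at most $34n$ are spent.*

(c) *$\|S\|$ is at most $3\beta$ on idle cells, $1+3\beta$ on settled cells, and $40n$ on spent cells.*

(d) $\|S(b)\|\le16n\eta$.

**Proof.** Put $P=16n$. Some block of $2P$ consecutive cells contains $P$ rich cells $J'_1,\dots,J'_P$. On one side of this block there are at least $q/5$ rich cells. Among these choose $J_0,\dots,J_p$, from left to right, with at least $q/(6p)$ cells strictly between any two consecutive ones. The cells of the block and the cells $J_i$ are declared spent.

Let $x_i=c_{J_i}-c_{J_{i-1}}$ for $1\le i\le p$. Then $x_i\in D_I$, and $\|x_i\|\le2k^{-1/2}$ by (14). By Kolmogorov's maximal inequality, at least half of the vectors $\theta\in\{\pm1\}^p$ satisfy
$$\|\theta_1x_1+\dots+\theta_jx_j\|\le\beta\quad\text{for all }j\le p. \tag{15}$$
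A Hamming ball of radius $p/4$ has at most $2^pe^{-p/8}$ points. So there is a family of at least $\frac12e^{p/8}$ vectors satisfying (15), any two of which differ in more than $p/4$ coordinates.

Let $W=D_{J'_1}+\dots+D_{J'_P}$, a symmetric convex body. By (14) and the Brunn–Minkowski inequality, $\operatorname{vol}W\ge P^ne^{-d}\operatorname{vol}D_I$. All the translates $\sum\theta_ix_i+W$ lie in $(p+P)D_I$, whose volume is therefore at most $e^{p/16+d}\operatorname{vol}W$. Since $\frac12e^{p/8}>e^{p/16+d}$, two members $\theta,\theta'$ of the family give intersecting translates.

Put $\alpha=\frac12(\theta-\theta')\in\{-1,0,1\}^p$. This vector satisfies (15), has more than $p/4$ nonzero coordinates, and $\sum\alpha_ix_i\in W$. We may thus write
$$\sum_{i=1}^p\alpha_ix_i=\sum_{l=1}^P(y_l-y'_l)+e,\qquad y_l,y'_l\in K_{J'_l},\quad \|e\|\le P\eta. \tag{16}$$

Given a cell $J$ and $y\in K_J$, Carathéodory's theorem gives a convex combination $y=\sum_{i=0}^n\lambda_ih(t_i)$ with $t_i\in J$. Let $\chi_{J,y}=\sum\lambda_i1_{[t_i,b]}$. This function increases from $0$ to $1$ across $J$. The integral $\int_a^t\chi_{J,y}\,dh$ vanishes to the left of $J$, equals $h(t)-y$ to the right of $J$, and always has norm at most $1$. Writing $\chi_i=\chi_{J_i,c_{J_i}}$, define
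$$f_1=\sum_{i=1}^p\alpha_i(\chi_{i-1}-\chi_i),\qquad f_2=\sum_{l=1}^P\big(\chi_{J'_l,y_l}-\chi_{J'_l,y'_l}\big).$$
These functions take values in $[-1,1]$, and their supports do not overlap. By (16), $\int_I(f_1+f_2)\,dh=e$.

Between $J_{i-1}$ and $J_i$ we have $f_1=\alpha_i$, and
$$\int_a^tf_1\,dh=\sum_{j<i}\alpha_jx_j+\alpha_i\big(h(t)-c_{J_{i-1}}\big).$$
Declare the cells there settled if $\alpha_i\ne0$. All cells that are neither settled nor spent are idle. Then (b) holds. Outside the block, $\int_a^tf_2\,dh$ has norm at most $\beta+P\eta\le2\beta$. So $f_1+f_2$ satisfies (d) and the first two bounds in (c). Its integral has norm at most $2p+2P\le34n$ everywhere.

In a spent cell, $f_1+f_2$ has at most $2n+3$ intervals of constancy. On each of them replace it, using Lemma 2.3, by a switching function with the same integral. This changes the indefinite integral only inside the spent cells, and by at most $2n+2$. The resulting function $f$ has all the required properties. □

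**Proof of Theorem 5.1.** The $m$ intervals $[(i-1)/m,i/m]$ form generation $0$, and are idle. The cells of the intervals of generation $g$ form generation $g+1$.

For $g=0,\dots,G-1$ we proceed as follows. Call an idle interval $I$ of generation $g$ *eligible* if fewer than $T$ of its ancestors have been treated. If $I$ is eligible and at least half of its cells are rich, we *treat* it: Lemma 5.2 provides a function $f_I$ on $I$ and classifies its cells. Otherwise all the cells of $I$ are declared idle.

By Lemma 2.2 and (d), we can multiply the functions $f_I$ of one generation by signs so that the partial sums of their integrals, taken from left to right, have norm at most $32n^2\eta$. On each idle interval of generation $G$ we use a switching function with integral zero, given by Lemma 2.3.

The sum of all these functions, each extended by zero, is a switching function $u$. By (a),
$$\#u\le5n^2mq^G\le m\exp\big(C\sqrt n\,(\log n)^{5/2}/A\big).$$

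We estimate $S_u(t)$, ignoring the finitely many division points. The treated intervals lying to the left of $t$ contribute at most $32Gn^2\eta\le32/n$. At most $T$ treated intervals contain $t$, and in each of them, except possibly the smallest, $t$ lies in an idle cell. Hence (c) and (13) give
$$\|S_u\|\le1+\frac A4+\frac{32}n\ \text{ on settled cells},\qquad \|S_u\|\le42n\ \text{ everywhere}. \tag{17}$$

It remains to bound the measure of the points that lie in no settled cell. The spent cells have total measure at most $34nG/q\le2n^{-3}$. By (b), the points that remain idle after $T$ treatments have measure at most $(23/24)^T\le n^{-3}$.

The remaining points lie in eligible intervals of generation $G$. Let $Z_g$ be the sum of $|I|\,2^{\Psi(I)}$ over the eligible intervals of generation $g$. If such an interval is treated, at most $23/24$ of it remains idle. If it is not treated, $\Psi$ drops by more than $1$ on at least half of its cells. Since $\Psi$ never increases on passing to a cell, $Z_{g+1}\le\frac{23}{24}Z_g$. The measure in question is thus at most
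$$Z_G\le4^k(23/24)^{G}\le n^{-3}.$$

So the settled cells cover all of $[0,1]$ except a set of measure at most $4n^{-3}$. By (17),
$$\|S_u\|_{L_2}\le1+\frac A4+\frac{32}n+\frac{84}{\sqrt n}\le A$$
for large $n$, since $A\ge2$. The last assertion of the theorem follows by combining this upper bound with Theorem 4.1. □

**Conclusion.** Attaining the average of two endpoints takes at most $n$ switches. Following the average trajectory to within a fixed multiple of the local oscillation is far more expensive. For $A\ge2$ fixed and $m\ge(36A)^2$, it takes $m\exp(n^{1+o(1)})$ switches for the uniform error in the worst norm, and $m\exp(n^{1/2+o(1)})$ for the Euclidean mean square error. We have not determined the exponent for the uniform error in the Euclidean norm. Theorem 4.1 and Proposition 2.4 place it between $\frac12$ and $1$.
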